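# Sample PAC-Learnability in Model Inference: A Proof Without Resolution or Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of a theorem of Nienhuys-Cheng and Polman: logic programs with boundedly many clauses and literals, in which every body argument is a subterm of a head argument, are learnable from a polynomial number of examples. The logical part of the proof consists of writing down one Herbrand model, in which all large atoms are true. A count of words and a union bound do the rest. The proof yields an effective learner using $O((n\log n+\log\frac1\delta)/\varepsilon)$ examples. This improves the original bound, and is shown to be optimal in general.

## 1 Introduction and Preliminaries of PAC-Learning

PAC-learning [11] asks how a concept can be approximated from random examples. Model inference [9] asks how a logic program can be recovered from true and false facts. Nienhuys-Cheng and Polman [7] connected the two by taking least Herbrand models as concepts. Their main result, Theorem 3 of [7], is the polynomial sample learnability of the class described in the abstract. Their Theorem 2 is the same statement for context free programs.

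Their proof invokes the completeness of SLD-resolution and follows term sizes along a refutation. It then counts programs, turns the count into a bound on the Vapnik-Chervonenkis dimension, and invokes a general theorem to turn that into a sample size. To obtain an algorithm, they also assume Shapiro's *h*-easiness condition.

We keep their idea of counting short programs and remove the machinery on both sides of it. Instead of examining derivations, we declare all large atoms true and check that this gives a model. That one check shows both that long clauses can be discarded and that consistency with a sample is decidable. The count then bounds the probability of error directly.

The whole proof is in Sections 3 and 4, and it uses no outside result. Section 5 contains lower bounds and is not needed for it.

**Basic notions** A *concept* is a subset of a domain $X$ of strings, and $X^{[n]}$ is the set of strings in $X$ of length at most $n$. An *example* for a concept $f$ is a string labelled according to whether it lies in $f$. A concept is *consistent* with a list of examples if it agrees with all the labels.

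**Definition PSL.** A class $\mathcal F$ of concepts is *polynomial sample learnable* (PSL) if some algorithm does the following for all $\varepsilon,\delta\in(0,1)$, all $n\ge1$, all targets $f\in\mathcal F$ and all distributions $D$ on $X^{[n]}$.

1. Given $\varepsilon,\delta,n$, it draws independent examples for $f$ from $D$. Their number is bounded by a polynomial in $\frac1\varepsilon,\frac1\delta,n$.
2. It outputs a representation of some $g\in\mathcal F$ which, with probability at least $1-\delta$, has *error* $D(f\,\Delta\,g)\le\varepsilon$.

## 2 Model Inference

**Notations** Fix a first order language $\mathcal L$ with $K$ predicate, function and constant symbols in all, including at least one constant. Let $A\ge1$ bound the arities of the predicates. The domain is the set $\mathcal L_o$ of ground atoms.

The *length* of an atom counts all its symbols. The *size* of a term counts the occurrences of variables, functions and constants in it. A *program* is a finite set of definite clauses $L\leftarrow L_1,\dots,L_m$ with $m\ge0$. The atom $L$ is the *head*, and the $L_i$ form the *body*.

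**Definition least model.** A set $I\subseteq\mathcal L_o$ is a *model* of a program $T$ if every ground instance of a clause of $T$ whose body lies in $I$ has its head in $I$. The intersection of all models of $T$ is again a model. It is called the *least Herbrand model* $M(T)$, and it is the concept that $T$ represents.

**Definition hereditary.** A program is *hereditary* if, in each clause, every argument of a body atom is a subterm of an argument of the head. The class $\mathcal M_{c,l}$ consists of the least models of hereditary programs with at most $c$ clauses, each of at most $l$ literals.

**Example.** A program is *context free* if each clause is an atom or has the form $P(t_1,\dots,t_m)\leftarrow P(X_1,\dots,X_m)$, with the variable $X_i$ occurring in $t_i$. Such programs are hereditary.

## 3 How to Avoid Derivations

**Small atoms** Fix $n$. Call an atom *small* if all its arguments have size at most $n$. Call a clause or program small if all its atoms are. The set $B$ of small ground atoms is finite and contains $\mathcal L_o^{[n]}$.

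Let $G(T)$ be the set of small ground instances of clauses of $T$. It is a finite ground program. Since substitution preserves the subterm relation, a hereditary program $T$ has the following property:

$(*)$ *Every ground instance of a clause of $T$ with a small head belongs to $G(T)$.*

**Lemma 1.** *If $T$ satisfies $(*)$, then $M(T)\cap B=M(G(T))$.*

*Proof.* Both $M(T)$ and $B$ are models of $G(T)$, so both contain $M(G(T))$. For the other inclusion it suffices to show that
$$I=M(G(T))\cup(\mathcal L_o\setminus B)$$
is a model of $T$. Take a ground instance with its body in $I$. If its head is not small, the head is in $I$. Otherwise the instance belongs to $G(T)$. Its body then lies in $I\cap B=M(G(T))$, and hence so does its head. $\square$

## 4 The Class of Hereditary Models

**Theorem 2.** *For all fixed $c$ and $l$, the class $\mathcal M_{c,l}$ is PSL. So is the class defined by the context free programs within the same bounds. In both cases, with $N=c\,(l(An+1)+1)$, it suffices to draw*
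$$s=\left\lceil\frac1\varepsilon\left(N\ln(K+N+1)+\ln\frac1\delta\right)\right\rceil$$
*examples.*

*Proof.* Call a program a *candidate* if it is small, is of the type that defines the class, and has its variables among $X_1,\dots,X_N$. Write its atoms in order, without brackets or commas, and end each clause with a full stop. This takes at most $N$ symbols, and we pad to length $N$ with further full stops. Since arities are fixed, the word determines the program. So there are at most $(K+N+1)^N$ candidates.

The learner draws $s$ examples and outputs the first candidate $H$ for which $M(H)$ is consistent with them. This test is effective: by Lemma 1 it only requires the least model of the finite ground program $G(H)$.

A consistent candidate exists. Let $T$ be a program of the class representing the target, and let $S$ consist of its small clauses. After renaming variables, $S$ is a candidate. Substitution never decreases size, so only small clauses have small instances, and $G(S)=G(T)$. By Lemma 1, $M(S)$ and $M(T)$ agree on $B$, and hence on all examples.

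Finally, a fixed candidate with error greater than $\varepsilon$ is consistent with $s$ independent examples with probability at most $(1-\varepsilon)^s\le e^{-\varepsilon s}$. So the probability that the learner outputs any such candidate is at most
$$(K+N+1)^Ne^{-\varepsilon s}\le\delta.\qquad\square$$

**Remark.** The remark following Theorem 3 in [7] also allows a body argument to be a ground term $t$, under either of two conditions. Both variants are covered, since we used heredity only through $(*)$.

1. The head contains a ground term of size at least that of $t$. Then $(*)$ still holds.
2. The size of $t$ is at most a fixed number $b$. Then $(*)$ holds once $n$ is replaced by $\max(n,b)$.

**Remark.** The class of hereditary models remains PSL with no bound on the number of literals. The arguments of a small head have at most $An$ subterms, so a small hereditary clause has at most $K(An)^A$ distinct body atoms. After deleting repeated body atoms from $S$, the proof applies with $l=1+K(An)^A$, and $s$ is still polynomial.

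## 5 Lower Bounds for Model Classes

We now show that the crude count above loses only a constant factor, and that heredity cannot simply be omitted.

**Dimension** A class *shatters* a set $E$ if every subset of $E$ is the intersection of $E$ with a concept. Its *VC-dimension* is the largest cardinality of a shattered set. In this section only, we use two known results.

- **(a)** Let $1\le d\le m=|E|$. If a class shatters no subset of $E$ with more than $d$ elements, then its concepts have at most $(em/d)^d$ distinct intersections with $E$ [8, 3].
- **(b)** Let $\varepsilon\le\frac18$ and $\delta\le\frac1{100}$. PAC-learning a class of VC-dimension $d\ge2$ requires $\Omega((d+\ln\frac1\delta)/\varepsilon)$ examples [4].

**Lists** Let $\mathcal L$ consist of a ternary predicate $P$, a unary predicate $Q$, a binary function $f$ and constants $0,1$. Write $[t_1,\dots,t_k\mid u]$ for $f(t_1,f(t_2,\dots f(t_k,u)\dots))$, omitting $u$ when it is $0$. We identify a bit string with the list of its bits.

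**Proposition 3.** *For this language and any fixed $c,l\ge2$, both classes of Theorem 2 require $\Omega((n\log n+\log\frac1\delta)/\varepsilon)$ examples, for large $n$ and for $\varepsilon,\delta$ as in* (b).

*Proof.* Let $k=2^r$ with $r\ge16$. For a permutation $\pi$ of $\{1,\dots,k\}$, let $T_\pi$ be the context free program
$$P([X_{\pi(1)},\dots,X_{\pi(k)}],\ [X_k,\dots,X_1\mid Y],\ [1\mid Z]).$$
$$P(X,[U\mid Y],[V\mid Z])\leftarrow P(X,Y,Z).$$
For $1\le i\le k$ and $w\in\{0,1\}^k$, consider the atom
$$\alpha_{i,w}=P(0^{i-1}10^{k-i},\ 0^{k-1}10^{k-1},\ w),$$
which has length $20k+3$.

This atom lies in $M(T_\pi)$ exactly if, for some $p\in\{1,\dots,k\}$, removing the first $p-1$ bits from its last two arguments leaves an instance of the first clause. Matching the second argument forces $X_p=1$ and all other $X_j=0$. The first argument then matches exactly if $\pi(i)=p$, and the third exactly if $w_p=1$. Hence
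$$\alpha_{i,w}\in M(T_\pi)\iff w_{\pi(i)}=1.$$

For $1\le j\le r$, let $w^j$ be the string whose $p$-th bit is the $j$-th binary digit of $p-1$. Let $E$ consist of the $m=kr$ atoms $\alpha_{i,w^j}$. Then $M(T_\pi)\cap E$ determines $\pi$, so the number of such intersections is
$$k!\ \ge\ (k/4)^k=2^{m-2k}\ \ge\ 2^{7m/8}\ >\ (4e)^{m/4}.$$
By (a), some subset of $E$ with more than $kr/4$ elements is shattered. Choose the largest $k=2^r$ with $20k+3\le n$. The VC-dimension on $\mathcal L_o^{[n]}$ is then $\Omega(n\log n)$, and (b) applies. $\square$

**Example.** Given any bit strings $v_1,\dots,v_j$ of length $k\ge1$, consider the non-hereditary program
$$Q([v_1,\dots,v_j]).\qquad Q(X)\leftarrow Q(f(X,Y)).\qquad Q(Y)\leftarrow Q(f(X,Y)).$$
Its least model consists of the atoms $Q(t)$ with $t$ a subterm of $[v_1,\dots,v_j]$. The only bit strings of length $k$ among these subterms are $v_1,\dots,v_j$. Such programs therefore shatter a set of $2^k$ atoms of length $5k+4$. By (b), the class of all programs with at most three clauses of at most two literals is not PSL.

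## 6 Conclusions

On small atoms, a hereditary program behaves like the finite set of its small ground instances. This follows directly from the definition of the least model, and it is all the logic that polynomial sample learnability requires.

The sample size in [7] contains the VC-dimension multiplied by $n+1$. For the language of Section 5, that product is of order at least $n^2\log n$. The direct argument gives the optimal order $n\log n$.

**Open Problems** It is asked in [7] whether bounds on the numbers of clauses and literals alone ensure PSL. The last example shows that in general they do not. It uses a binary function and body variables absent from the head, so it does not settle the question when either is forbidden. We have also not determined the optimal dependence of the sample size on $c$, $l$ and $A$.

## 7 Related Work

The closest work is [7]. The learnability statements of Theorem 2, and the plan of discarding long clauses and counting what remains, come from there.

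In [6], Miyano, Shinohara and Shinohara had earlier used a count of the same kind for elementary formal systems, which are logic programs over strings. The word *hereditary* is theirs. In [10], Shinohara used the finiteness of the family of concepts defined by reduced programs to prove inferability from positive data.

In [5], Lifschitz and Turner introduced splitting sets. In their terms, $(*)$ says that $B$ is a splitting set for the ground instances of $T$. Lemma 1 is an elementary, negation-free case of their splitting theorem, so we do not claim its statement as new.

The union bound at the end of Theorem 2 is the Occam argument of Blumer, Ehrenfeucht, Haussler and Warmuth [2]. Our contribution to the proof is the observation that this bound and the model in Lemma 1 make resolution, dimension theory and *h*-easiness unnecessary.

Finally, in [1], Arias and Khardon give VC-dimension lower bounds for first order Horn expressions in terms of their numbers of clauses, terms and literals. Proposition 3 concerns the narrower setting of two context free clauses, a fixed language and ground atoms of bounded length. We are not aware of an earlier statement of it. Storing a table in a single term, as in the last example, is a standard programming device.
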